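# The Hausdorff Dimension of Stochastic Gradient Descent under a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-step stochastic gradient descent (SGD) on a finite dataset is an iterated function system, and the Hausdorff dimension of its invariant law has been proposed as a measure of generalisation. The available estimates bound this dimension from above. Whether they are attained has remained open, because the update maps are close to the identity, overlap heavily and are generally neither affine nor conformal. In this paper, we prove matching lower bounds for almost every dataset. For overparameterised logistic regression with $n$ samples, batch size $b$, step size $\eta$ and weight decay $\mu$, the dimension is asymptotic to $b\log(n/b)/\log\frac1{1-\eta\mu}$ whenever $(b/\eta)\log n=o(n)$, for every labelling. The same formula holds for ridge regression with noisy labels, and up to the condition number for general non-degenerate strongly convex losses. For quadratic losses with arbitrary Hessian spectra, we obtain the Kaplan–Yorke formula with an explicit error, and hence the threshold between a fractal law and a density.

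**Keywords:** Stochastic Gradient Descent; Invariant Measure; Hausdorff Dimension; Transversality; Generalisation.

## 1 Introduction

With a constant step size, SGD converges to an invariant law $\pi$ rather than to a point (Dieuleveut et al., 2020). On a finite dataset, each step applies one of finitely many maps, so $\pi$ can be fractal. Camuto et al. (2021) proved generalisation bounds in which the Hausdorff dimension of $\pi$ replaces the number $d$ of parameters. They bounded this dimension by the entropy of a minibatch divided by the contraction rate. For $\mu$-strongly convex losses, the ratio is, to first order,
$$U:=\frac{b\log(n/b)}{\log\frac{1}{1-\eta\mu}}.$$
This estimate does not depend on the observed samples. It leaves open whether the true dimension is much smaller, and whether it adapts to structure in the data.

In fractal geometry, lower bounds are usually obtained from separation of the maps, from contraction ratios below $1/2$, or from special structure such as conformality. SGD has none of these properties in general. Its contraction ratios tend to one with the step size, its derivatives do not commute, and the dimension $d$ is large.

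We resolve the question by measuring how much the current iterate reveals about past minibatches. If a sample occurs only once within the memory of the algorithm, perturbing it separates two histories that use it at different times. A small amount of side information removes the histories for which this fails. The iterate therefore retains almost all of the sampling entropy, and a covering argument converts this entropy into dimension.

We make three contributions.

- We prove a two-sided dimension estimate for strongly convex losses. It shows that $U$ is asymptotically exact, including its leading constant, for overparameterised logistic and ridge regression.
- We prove a lower bound with no restriction on the memory. For logistic regression, it determines the dimension up to a logarithmic factor in every regime.
- For quadratic losses, we express the dimension through the Lyapunov spectrum and locate the transition to absolute continuity.

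Sections 2 and 3 review earlier work and fix notation. Section 4 treats general losses, and Section 5 treats quadratic ones. Section 6 draws the consequences for generalisation bounds, and Sections 7 and 8 close the paper.

## 2 Related work

In learning theory, Şimşekli et al. (2020) used the Hausdorff dimension of continuous-time trajectories. Camuto et al. (2021) passed to invariant laws of the discrete algorithm, and Park et al. (2022) developed related covering bounds. Tan et al. (2024) questioned trajectory-based dimensions experimentally. Shirokoff and Zaleski (2024) emphasised that SGD includes Bernoulli convolutions, which may be singular. Recent Gaussian approximations of $\pi$ in Wasserstein distance (Wang et al., 2026; Seo, 2026) do not constrain its dimension.

In fractal geometry, Jordan et al. (2007) proved the formula of Kaplan and Yorke (1979) for affine maps of norm below $1/2$ and almost every translation, extending Falconer (1988). Non-linear, non-conformal versions have been verified under structural conditions such as triangular derivatives (Feng and Simon, 2022; Bárány and Käenmäki, 2023). Entropy methods allow weak contraction for special classes, including self-similar measures on the line (Hochman, 2014; OpenAI, 2026) and planar self-affine measures (Hochman and Rapaport, 2022). To our knowledge, none of these results covers small-step SGD in high dimension.

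Our proofs borrow several ideas from this second literature. Averaging over parameters is the transversality method (Falconer, 1988; Pollicott and Simon, 1995). The mutual information below is the projection entropy of Feng and Hu (2009), and Proposition 4 is an elementary inequality in the spirit of Ledrappier and Young (1985). Conditioning on partial information about the symbols appears in Saglietti et al. (2018). The new ingredient is the construction of inexpensive side information that enforces transversality for maps close to the identity.

## 3 Preliminaries and analytical setup

### 3.1 Basic setup for constant-step SGD

Sample $j\in[n]$ has a loss $f_j(x,a_j)$. Here $x\in\mathbb R^d$, and the feature vector $a_j$ lies in an open set $\mathcal A\subset\mathbb R^{d'}$. Labels are absorbed into $f_j$. A *dataset* is a point $a\in\mathcal A^n$, and "almost every" refers to Lebesgue measure. Write $g_j=\nabla_xf_j$ and $Q_j=\partial_{a_j}g_j$. Matrix norms are operator norms, and $s_1\ge s_2\ge\cdots$ denote singular values.

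**Assumption 1 (Admissible losses).** Each $g_j$ is $C^2$, and $\mu I\preceq\partial_xg_j\preceq LI$ with $\mu>0$. There is a closed ball $\mathbb B$, centred at zero, of radius at least $\sup_{j,a_j}|g_j(0,a_j)|/\mu$. On $\mathbb B\times\mathcal A$, both $g_j$ and $Q_j$ are bounded by $B$, and both $\partial_xg_j$ and $Q_j$ are $B$-Lipschitz in $x$.

Throughout, $0<\eta\le1/(2L)$ and $n\ge3b$. We use the notation
$$\gamma=1-\eta\mu,\qquad \chi=\log\tfrac1\gamma,\qquad \chi_L=\log\tfrac1{1-\eta L},$$
$$u=\log\tfrac nb,\qquad h=bu,\qquad M=\tfrac b{\eta\mu}.$$
Thus $U=h/\chi$, and $M$ is the memory of the algorithm measured in samples.

A minibatch $w\in[n]^b$ acts by
$$F_w(x)=x-\frac\eta b\sum_{l=1}^bg_{w_l}(x).$$
This is a $\gamma$-Lipschitz diffeomorphism of $\mathbb R^d$ that maps $\mathbb B$ into itself. For a word $w$ of minibatches, $F_w$ denotes the corresponding composition.

Let $\omega_1,\omega_2,\ldots$ be independent uniform minibatches, listed from the most recent backwards, and write $\omega_1^t=(\omega_1,\ldots,\omega_t)$. We call $(k,l)$ a *slot* of step $k$, and $\omega_{k,l}$ its *index*. Define
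$$X_k(\omega)=\lim_{t\to\infty}F_{\omega_{k+1}}\circ\cdots\circ F_{\omega_t}(0).$$
Then $X_{k-1}=F_{\omega_k}(X_k)$, and $X:=X_0$ has the invariant law $\pi$.

### 3.2 Dimension and retained information

The lower and upper Hausdorff dimensions of $\pi$ are the infima of $\dim_HA$ over Borel sets with $\pi(A)>0$ and $\pi(A)=1$, respectively. Every statement about $\dim\pi$ applies to both.

Let $H$ denote Shannon entropy. The *retained information* is
$$\mathcal I:=b\log n-H(\omega_1\mid X).$$
Given $\omega_1^{k-1}$, the points $X$ and $X_{k-1}$ determine each other. Moreover, $\omega_1^{k-1}$ is independent of $(\omega_k,X_{k-1})$. The chain rule therefore gives
$$H(\omega_1^t\mid X)=t(b\log n-\mathcal I).\tag{1}$$

### 3.3 Dependence on the dataset

Set $\Phi_{k,0}=I$ and $\Phi_{k,m}=DF_{\omega_k}(X_k)\cdots DF_{\omega_{k+m-1}}(X_{k+m-1})$, so that $\|\Phi_{k,m}\|\le\gamma^m$. Differentiating finite compositions and taking the uniform limit yields
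$$\partial_{a_j}X_{k-1}=-\frac\eta b\sum_{m\ge0}\ \sum_{l:\,\omega_{k+m,l}=j}\Phi_{k,m}\,Q_j(X_{k+m}).\tag{2}$$
In particular, $X$ and $\partial_aX$ are jointly continuous in $(\omega,a)$.

**Definition 2 (Responsive dataset).** For an integer $\rho\ge1$ and $\sigma>0$, a dataset is *$(\rho,\sigma,\theta)$-responsive* if
$$\frac1n\sum_{j=1}^n\pi\{x:s_\rho(Q_j(x))<\sigma\}\le\theta.$$

**Remark 3 (On responsiveness).** The condition says that changing a typical sample moves its gradient in at least $\rho$ directions. Some such condition is necessary, since identical losses that ignore the features give a point mass. For logistic regression, it holds on every dataset with $\rho=d-1$ and $\theta=0$.

## 4 Retained information and dimension estimates

We first relate dimension to $\mathcal I$, then bound $\mathcal I$ from below, and finally combine the two estimates.

### 4.1 From information to dimension

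For $\tau>0$, measure the departure from uniform contraction at rate $\tau$ by
$$E_\pm(\tau)=\sup_{w\in[n]^b,\ x\in\mathbb B}\ \sum_{i=1}^d\Bigl(\pm\Bigl[\log\frac1{s_i(DF_w(x))}-\tau\Bigr]\Bigr)_+.$$
Note that $E_+(\chi_L)=E_-(\chi)=0$.

**Proposition 4 (Dimension from information).** *Under Assumption 1, for every dataset and every $\tau>0$,*
$$\frac{\mathcal I-E_+(\tau)}\tau\le\dim\pi\le\frac{h+2b+E_-(\tau)}\tau.$$

*Proof sketch.* Starting from a small set containing $X$, we guess the history backwards. Each step costs $H(\omega_1\mid X)$ for the minibatch and $E_+(\tau)$ for locating the preimage. This limits the number of typical histories ending in the set. The upper bound follows by covering forward images. Details are in Appendix A.1. ∎

### 4.2 Transversality under side information

Suppose that $\omega$ and $\omega'$ first differ at step $k$, and put $\Delta=X_{k-1}(\omega)-X_{k-1}(\omega')$. We call the pair *$c$-transversal at $a^\circ$* if
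$$|\Delta(a^\circ)|\ge c\qquad\text{or}\qquad s_\rho(\partial_a\Delta(a^\circ))\ge c.$$

**Lemma 5 (List decoding).** *Suppose that Assumption 1 holds, and fix $a^\circ$, $c>0$ and $\beta\ge0$. For each $t$, let $Z_t$ be a finitely valued function of $\omega$ and independent auxiliary randomness, not varying with $a$. Assume the following.*

1. *Any two sequences compatible with the same value of $Z_t$, and differing within the first $t$ steps, are $c$-transversal at $a^\circ$.*
2. *For each $k\le t$, the expected number of length-$t$ words that are compatible with $Z_t$ and begin with $\omega_1^{k-1}$ is at most $e^{\beta(t-k+1)}$.*

*Then, for almost every $a$ in a neighbourhood of $a^\circ$,*
$$\limsup_{t\to\infty}\frac1tH(\omega_1^t\mid X,Z_t)\le(\beta-\rho\chi)_+.$$

*Proof sketch.* A competing word that branches off at step $k$ can explain $X$ only on a set of datasets of volume $O(\gamma^{\rho(t-k+1)})$. Summing over competitors bounds the size of the list. Details are in Appendix A.2. ∎

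The main step is to satisfy the first condition at a negligible cost in entropy. Define
$$\Lambda=2+\frac L\mu+\frac B\sigma+\frac{B^2}{\sigma\mu},\qquad \epsilon=\theta+C\,\frac{M\log(\Lambda M)}n+C\,\frac{\log(\Lambda u)}u,\tag{3}$$
where $C$ is a sufficiently large absolute constant.

**Proposition 6 (Almost all entropy is retained).** *Under Assumption 1, almost every $(\rho,\sigma,\theta)$-responsive dataset satisfies*
$$\mathcal I\ge\min\{h,\rho\chi\}-\epsilon h.$$

*Proof sketch.* We reveal a coarse class for every index, and the index itself at exceptional slots. At the first disagreement between two compatible histories, one uses a sample that the other uses only at a well-separated time, if at all. The contraction during this delay prevents cancellation in (2). Details are in Appendix A.3. ∎

### 4.3 The dimension of the invariant law

**Theorem 7 (Matching dimension bounds).** *Under Assumption 1, for almost every $(\rho,\sigma,\theta)$-responsive dataset and every $\tau>0$,*
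$$\frac{\min\{h,\rho\chi\}-\epsilon h-E_+(\tau)}\tau\le\dim\pi\le\frac{h+2b+E_-(\tau)}\tau.$$
*In particular, if $\rho\ge U$, then*
$$(1-\epsilon)\frac{\chi}{\chi_L}\,U\le\dim\pi\le\Bigl(1+\frac2u\Bigr)U,\qquad\text{where }\ \frac{\chi}{\chi_L}\ge\frac\mu{2L}.$$

*Proof.* Insert Proposition 6 into Proposition 4. For the last claim, take $\tau=\chi_L$ in the lower bound and $\tau=\chi$ in the upper bound, and use $\chi\ge\eta\mu$ and $\chi_L\le2\eta L$. ∎

The error (3) is large once the memory approaches one pass through the data. A different choice of side information covers this case.

**Theorem 8 (Arbitrary memory).** *Under Assumption 1, there are $c>0$ and $n_0$, depending only on $\mu,L,B,\sigma$, such that for $n\ge n_0$ almost every $(\rho,\sigma,0)$-responsive dataset satisfies*
$$\dim\pi\ge c\min\{\rho,\ n,\ b/\eta\}.$$

*Proof sketch.* We pair the samples and reveal everything except the choice within a pair at a sparse set of slots. The revealed occurrences of a sample then nearly cancel in (2), while a hidden occurrence does not. Details are in Appendix A.4. ∎

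For linear models, the Hessian exceeds $\mu I$ by a matrix of bounded trace. This removes the condition number from Theorem 7.

**Corollary 9 (Linear models with weight decay).** *Fix $\mu>0$. Let $d\ge2$, $|a_j|<1$, $L=\mu+1$, and*
$$f_j(x,a_j)=\psi(\langle a_j,x\rangle,y_j)+\tfrac\mu2|x|^2.$$
*Limits are taken along any sequence of $(n,d,b,\eta)$ with $(b/\eta)\log n=o(n)$.*

1. *For the logistic loss, almost every choice of features and all $2^n$ labellings,*
$$\dim\pi=\min\{d,U\}+o(U).\tag{4}$$
2. *For the squared loss, (4) holds in probability if the samples are independent, the features have densities, and the labels lie in $[-1,1]$ with conditional densities bounded by a fixed $D$.*
3. *For the logistic loss and any $n\ge n_0(\mu)$, without the asymptotic condition, almost every choice of features and every labelling satisfy*
$$c(\mu)\min\{d,n,b/\eta\}\le\dim\pi\le\min\{d,n,3U\}.$$

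*Proof.* For both losses, Assumption 1 holds on the ball of radius $1/\mu$, with $B$ depending only on $\mu$. Since $0\le\psi''\le1$, we have $E_+(\chi)\le2\eta$. The matrix $Q_j=\psi'I+\psi''a_jx^\top$ acts as $\psi'I$ on $x^\perp$, so $s_{d-1}(Q_j)\ge|\psi'|$. Theorem 7 with $\rho=d-1$ and $\tau=\chi$ gives
$$\min\{d-1,U\}-\epsilon U-2/\mu\le\dim\pi\le\min\{d,(1+2/u)U\}.$$
The asymptotic condition forces $u\to\infty$ and $U\to\infty$. For (4), it thus suffices to show that $\epsilon\to0$.

For the logistic loss, $|\psi'|\ge(1+e^{1/\mu})^{-1}$ on $\mathbb B$. We may therefore take $\theta=0$ and $\sigma$ fixed, which proves part 1. Part 3 follows from Theorem 8 and the fact that $X$ lies in the span of the features.

For the squared loss, $X=\sum_jv_jy_j$, where the vectors $v_j$ do not depend on the labels and $\sum_j|v_j|\le1/\mu$. For all but $2/\mu$ indices, the coefficient of $y_j$ in $\langle a_j,X\rangle-y_j$ has modulus at least $1/2$. The left side of Definition 2 hence has expectation at most $2/(\mu n)+4D\sigma$. Take $\sigma=1/u$, so that $\Lambda=O(u)$. By Markov's inequality, responsiveness holds with some $\theta\to0$ with probability tending to one. Given the labels, the features have a density, so Theorem 7 applies. ∎

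## 5 Spectral form of the dimension for quadratic losses

For quadratic losses, we can resolve the effect of the entire Hessian spectrum. Let
$$f_j(x,a_j)=\tfrac12x^\top H_jx-\langle a_j,x\rangle,\qquad \mu I\preceq H_j\preceq LI,\qquad a_j\in\mathbb R^d.$$
The matrices $H_j$ need not commute. Write $\Phi_k=\Phi_{1,k}$, which now does not depend on $a$. For $s\in[0,d]$, define
$$\varphi^s(A)=s_1(A)\cdots s_{\lfloor s\rfloor}(A)\,s_{\lfloor s\rfloor+1}(A)^{s-\lfloor s\rfloor},\qquad \Gamma(s)=-\lim_{k\to\infty}\frac1k\log\varphi^s(\Phi_k).$$
By the subadditive ergodic theorem, the limit exists and is constant almost surely. The function $\Gamma$ is convex and piecewise linear. Its slopes are the Lyapunov contraction rates, all at least $\eta\mu$.

Let $h_*$ be the entropy of a minibatch regarded as a multiset, so that $h\le h_*\le h+2b$. Set
$$\mathcal D(v)=\max\{s\in[0,d]:\Gamma(s)\le v_+\}.$$
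The Kaplan–Yorke dimension is $\mathcal D(h_*)$.

**Theorem 10 (Kaplan–Yorke formula and density threshold).** *Let $\delta=Cb\,M\log M\,(\log n)/n$, with $C$ a sufficiently large absolute constant. For every choice of the $H_j$ and almost every $a$,*
$$\mathcal D(h_*-\delta)\le\dim\pi\le\mathcal D(h_*).$$
*The two sides differ by at most $CM^2\log M\,(\log n)/n$. Moreover, for almost every $a$, the law $\pi$ is absolutely continuous if $\Gamma(d)<h_*-\delta$, and singular if $\Gamma(d)>h_*$.*

*Proof sketch.* Since $Q_j=-I$, it is enough to reveal the samples that repeat within the memory. This costs at most $\delta$ per step. The argument of Jordan et al. (2007) can then be applied to the conditional laws. Details are in Appendix A.5. ∎

With $\bar H=n^{-1}\sum_jH_j$, multiplicativity of the determinant gives
$$\eta\operatorname{tr}\bar H\le\Gamma(d)\le\frac{\eta\operatorname{tr}\bar H}{1-\eta L}.$$
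When $\eta L\to0$ and $M\log^2n=o(n)$, the transition between a density and a fractal law therefore occurs at
$$\eta\operatorname{tr}\bar H=(1+o(1))\,b\log(n/b).$$

**Remark 11 (An error term is necessary).** Take $b=1$, $H_j=I$ and $d>U$, and choose $\eta$ so that $1=\gamma^k+\gamma^{k+1}$. Such step sizes accumulate at zero. The words $(i,w,j,j)$ and $(j,w,i,i)$, with $w$ of length $k-1$, define the same map for every $a$. Counting distinct maps then gives $\dim\pi<U=\mathcal D(h_*)$.

## 6 Relation to fractal generalisation bounds

The complexity term in Theorem 1 of Camuto et al. (2021) has order
$$\sqrt{\dim\pi\cdot\frac{\log^2n}{n}}.$$
Consider logistic regression with $d\ge n$ and fixed $\mu$. If $b/\eta\le n/\log^2n$, part 1 of Corollary 9 shows that replacing $U$ by the true dimension changes this term only by a factor $1+o(1)$. If $b/\eta>n/\log^2n$, part 3 shows that the term is bounded away from zero. In neither regime can a finer dimension estimate produce a better rate.

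In the first regime, the dimension is also asymptotically the same for informative labels and for random labels. It grows in proportion to $1/\eta$. By contrast, for $b=1$, uniform stability bounds the expected generalisation gap by $O(1/n)$ for every admissible step size (Hardt et al., 2016). In this model, the dimension reflects the length of the sampling history stored in the iterate, and does not track the generalisation gap.

## 7 Discussion

Our results concern strongly convex losses and independent minibatches. They do not cover non-contractive training or random reshuffling. As is usual for transversality arguments, they do not identify the exceptional datasets.

Two quantitative gaps remain. For non-quadratic losses with widely spread Hessian spectra, Theorem 7 determines the dimension only up to the condition number. When $b/\eta$ lies between $n/\log n$ and $n$, Corollary 9 leaves a factor of at most order $\log n$.

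## 8 Conclusion

We proved lower bounds on the Hausdorff dimension of the invariant law of SGD when the update maps overlap and contract weakly. The ratio of entropy to contraction is asymptotically exact for overparameterised logistic and ridge regression with short memory. For quadratic losses, the Lyapunov spectrum determines both the dimension and the onset of absolute continuity, up to an explicit error.

## Appendix A Proofs of the main results

### A.1 Proof of Proposition 4

**Coverings.** Fix a block length $\ell$. There is $r_0>0$ such that, for every word $w$ of length $\ell$ and every $A\subset\mathbb B$ of diameter at most $r\le r_0$:

- $F_w(A)$ is covered by at most $N_-:=C_de^{\ell E_-(\tau)}$ subsets of $\mathbb B$ of diameter at most $re^{-\tau\ell}$;
- $F_w^{-1}(A)\cap\mathbb B$ is covered by at most $N_+:=C_de^{\ell E_+(\tau)}$ subsets of $\mathbb B$ of diameter at most $re^{\tau\ell}$.

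Here $C_d$ depends only on $d$. To see this, note that the derivatives are uniformly continuous on $\mathbb B$. For small $r_0$, each image therefore lies in a translate of the image of a ball of radius $2r$ under a matrix $J$, where $J$ is a derivative of $F_w$ or of $F_w^{-1}$.

This ellipsoid is covered by $C_d\Pi(J/\lambda)$ cubes of diameter $\lambda r$, where
$$\Pi(J)=\prod_i\max\{1,s_i(J)\}=\max_{0\le k\le d}\|\wedge^kJ\|.$$
The last expression shows that $\Pi$ is submultiplicative. Applying it to the $\ell$ factors of $J$, with $\lambda=e^{\mp\tau\ell}$, proves both claims.

**Upper bound.** There are at most $\binom{n+b-1}b\le e^{h+2b}$ distinct one-step maps. Cover $\mathbb B$ by finitely many sets of diameter at most $r_0$, and iterate the first claim $m$ times. This covers the support of $\pi$ by $O\bigl((N_-e^{\ell(h+2b)})^m\bigr)$ sets of diameter at most $r_0e^{-\tau\ell m}$. Let $m\to\infty$ and then $\ell\to\infty$.

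**Lower bound.** Put $h_0=b\log n-\mathcal I$. By (1), there is a positive probability vector $q(\cdot\mid x)$ on words of length $\ell$, continuous in $x$, with
$$\mathbb E[-\log q(\omega_1^\ell\mid X)]<\ell h_0+1.$$
Indeed, approximate the conditional law in $L^1(\pi)$ by a continuous probability vector, and average the result with the uniform law. The averaging costs at most $\log2$.

Decrease $r_0$ so that each $\log q(w\mid\cdot)$ varies by at most one on subsets of $\mathbb B$ of diameter at most $r_0$. Let $\Omega_{m_0}$ be the event that
$$-\sum_{i<m}\log q\bigl(\omega_{i\ell+1}^{(i+1)\ell}\mid X_{i\ell}\bigr)\le m(\ell h_0+1)\qquad\text{for all }m\ge m_0.$$
By the ergodic theorem, $\mathbb P(\Omega_{m_0})\to1$.

Let $m\ge m_0$, and let $A_0\subset\mathbb B$ have diameter at most $r_0e^{-\tau\ell m}$. We generate $m$ blocks at random. At stage $i$, draw $w$ from $q(\cdot\mid x_i)$ for a fixed point $x_i\in A_i$. Then choose $A_{i+1}$ uniformly among the non-empty sets covering $F_w^{-1}(A_i)\cap\mathbb B$, stopping if there are none. All these sets have diameter at most $r_0$.

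If $\omega\in\Omega_{m_0}$ and $X(\omega)\in A_0$, the procedure outputs $\omega_1^{m\ell}$ with probability at least $(N_+e^{\ell h_0+2})^{-m}$. Hence there are at most $(N_+e^{\ell h_0+2})^m$ such prefixes. Each has sampling probability $n^{-b\ell m}$, so
$$\mathbb P(\Omega_{m_0},\,X\in A_0)\le\exp\bigl(-m[\ell(\mathcal I-E_+(\tau))-\log C_d-2]\bigr).$$
By the mass distribution principle, applied for every $m_0$, each set of positive $\pi$-measure has dimension at least
$$\frac{\mathcal I-E_+(\tau)}\tau-\frac{\log C_d+2}{\tau\ell}.$$
Letting $\ell\to\infty$ completes the proof. ∎

### A.2 Proof of Lemma 5

The space of histories is compact. We may therefore choose a ball $\mathcal U$ around $a^\circ$ on which $X$ and $\partial_aX$ differ from their values at $a^\circ$ by at most $c/4$, uniformly in $\omega$. We claim that every $c$-transversal pair satisfies
$$\operatorname{Leb}\{a\in\mathcal U:|\Delta(a)|\le r\}\le C'r^\rho,\qquad r>0,\tag{5}$$
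with $C'$ independent of the pair.

If $|\Delta(a^\circ)|\ge c$, the set is empty for $r<c/2$, and (5) follows. Otherwise, there is a $\rho$-dimensional subspace $V$ on which $\partial_a\Delta(a^\circ)$ is bounded below by $c$. Then
$$|\Delta(a)-\Delta(a')|\ge\tfrac c2|a-a'|\qquad\text{for }a,a'\in\mathcal U\text{ with }a-a'\in V.$$
Integrating over slices parallel to $V$ proves (5).

Let $\mathcal L_t$ be the list of length-$t$ words $w$ that are compatible with $Z_t$ and satisfy $X\in F_w(\mathbb B)$. It is determined by $(X,Z_t)$ and contains $\omega_1^t$. Thus
$$H(\omega_1^t\mid X,Z_t)\le\log\mathbb E|\mathcal L_t|.$$

Suppose that a compatible word $w$ first differs from $\omega$ at step $k$, and fix a compatible infinite extension $\omega'$. If $w\in\mathcal L_t$, injectivity of the maps gives
$$|\Delta|\le\gamma^{t-k+1}\operatorname{diam}\mathbb B.$$
By (5) and the second hypothesis,
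$$\int_{\mathcal U}\mathbb E|\mathcal L_t|\,da\le\operatorname{Leb}(\mathcal U)+C''\sum_{k=1}^te^{(\beta-\rho\chi)(t-k+1)}=O\bigl(te^{t(\beta-\rho\chi)_+}\bigr).$$
Markov's inequality and the Borel–Cantelli lemma now show that, for almost every $a\in\mathcal U$, we have $\mathbb E|\mathcal L_t|\le t^3e^{t(\beta-\rho\chi)_+}$ for all large $t$. ∎

### A.3 Proof of Proposition 6

Fix a responsive dataset $a^\circ$. It suffices to prove the bound almost everywhere in a neighbourhood of $a^\circ$, since countably many such neighbourhoods cover all responsive datasets. In Steps 1–3, trajectories are evaluated at $a^\circ$. Set
$$\kappa=\frac{\sigma\mu}{4B},\qquad K_0=\lceil256\Lambda^3u^2\rceil,\qquad K=\lceil3BK_0/\kappa\rceil,$$
$$N=\lceil2bKu\rceil,\qquad G=\Bigl\lceil\frac{\log(8\Lambda M^2)}{\eta\mu}\Bigr\rceil.$$
Then $\log(2N/b)=O(\log(\Lambda u))$. If $N>n$, we have $\epsilon\ge1$ and there is nothing to prove. Assume henceforth that $N\le n$.

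**Step 1: typical trajectories move slowly.** We show that
$$\mathbb P\bigl(|X_m-X_0|>\kappa\eta m\text{ for some }m>K\bigr)\le1/u.\tag{6}$$
Let $\bar g=n^{-1}\sum_jg_j$. Smoothness of the empirical risk and stationarity give
$$0\le-\eta\,\mathbb E|\bar g(X)|^2+\tfrac12L\eta^2B^2.$$
Hence $\mathbb E|\bar g(X)|\le B\sqrt{\eta L}$.

Put $Y_i=|X_{(i+1)K_0}-X_{iK_0}|/(\eta K_0)$. The centred minibatch gradients at different steps are orthogonal in $L^2$, so
$$\mathbb EY_0\le B\sqrt{\eta L}+B/\sqrt{K_0}.$$
The distance from $x$ to the empirical minimiser is at most $|\bar g(x)|/\mu$, so also
$$\mathbb EY_0\le\frac{2B\sqrt{\eta L}}{\mu\eta K_0}.$$
Use the first estimate if $\eta\mu K_0\le1$ and the second otherwise. In both cases, $\mathbb EY_0\le2B\sqrt{L/(\mu K_0)}$.

Let $Y^*=\sup_{v\ge1}v^{-1}\sum_{i<v}Y_i$. The maximal ergodic inequality gives
$$\mathbb P(Y^*>\kappa/2)\le2\,\mathbb EY_0/\kappa\le1/u.$$
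For $m>K$, splitting into blocks of length $K_0$ yields
$$|X_m-X_0|\le\eta mY^*+\eta BK_0\le\eta m(Y^*+\kappa/3).$$
This proves (6).

**Step 2: the side information.** Partition $[n]$ into $N$ *classes* of size at most $\lceil n/N\rceil\le2n/N\le n/b$. Call a slot $(k,l)$ *exposed* if at least one of the following holds.

- (E1) Its index occurs in another slot within $G$ steps of $k$, on either side.
- (E2) Its class occurs in another slot of steps $k,\ldots,k+K$.
- (E3) $s_\rho(Q_{\omega_{k,l}}(X_k))<\sigma$.
- (E4) $|X_{k+m}-X_k|>\kappa\eta m$ for some $m>K$.

Since $\omega_k$ is independent of $X_k$, a slot is exposed with probability at most
$$p=\frac{(2G+1)b}n+\frac2u+\theta+\frac1u.$$
For each slot in the first $t+G$ steps, let $Z_t$ record its class, whether it is exposed, and its index if it is exposed. Then
$$H(Z_t)\le(t+G)\,b\,\bigl(\log(2N)+pu\bigr).\tag{7}$$

**Step 3: transversality.** Let $\omega,\omega'$ have the same $Z_t$ and first differ at step $k\le t$, say in slot $(k,l)$. This slot is unexposed in both histories. Put $j=\omega_{k,l}$, and use primes for quantities associated with $\omega'$. We make three observations about steps $k,\ldots,k+G$.

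- By (E1), $\omega$ has no other occurrence of $j$ in these steps.
- The history $\omega'$ has at most one occurrence of $j$ in these steps. Two occurrences would both be exposed, so both would also appear in $\omega$.
- Any such occurrence is at a step $k+m$ with $m>K$. Indeed, $\omega'_{k,l}\ne j$ has the same class as $j$, and (E2) fails for this slot in $\omega'$.

If $|\Delta|\ge\eta B$, the pair is already transversal, so assume otherwise. By (2), when the occurrence exists,
$$-\frac b\eta\partial_{a_j}\Delta=Q_j(X_k)-\Phi'_{k,m}Q_j(X'_{k+m})+R,$$
where the contribution of steps beyond $k+G$ satisfies
$$\|R\|\le\frac{2bB\gamma^G}{\eta\mu}\le\frac{\sigma\eta\mu}4.$$
Since (E4) fails for $\omega'$,
$$|X_k-X'_{k+m}|\le3\eta B+\kappa\eta m\le2\kappa\eta m.$$
Rewrite the first two terms as
$$(I-\Phi'_{k,m})Q_j(X_k)+\Phi'_{k,m}\bigl(Q_j(X_k)-Q_j(X'_{k+m})\bigr).$$
We use the failure of (E3), together with $1-\gamma^m\ge m\eta\mu\gamma^m$. The $\rho$-th singular value of this sum is at least
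$$\sigma(1-\gamma^m)-2B\kappa\eta m\gamma^m\ge\frac\sigma2(1-\gamma^m)\ge\frac{\sigma\eta\mu}2.$$
If the occurrence does not exist, the sum is replaced by $Q_j(X_k)$ and the same lower bound holds. In all cases, the pair is $c$-transversal with
$$c=\min\{\eta B,\ \sigma\eta^2\mu/(4b)\}.$$

**Step 4: conclusion.** Given the classes, each step has at most $(n/b)^b=e^h$ possible values. Lemma 5 therefore applies with $\beta=h$. Combine it with (1), (7) and
$$H(\omega_1^t\mid X)\le H(Z_t)+H(\omega_1^t\mid X,Z_t).$$
For almost every $a$ near $a^\circ$, we obtain
$$\mathcal I\ge h-b\log(2N/b)-ph-(h-\rho\chi)_+\ge\min\{h,\rho\chi\}-\epsilon h.\qquad∎$$

### A.4 Proof of Theorem 8

Here constants depend only on $\mu,L,B,\sigma$. As before, we work near a responsive dataset $a^\circ$. Since $\theta=0$, continuity gives $s_\rho(Q_j)\ge\sigma$ on the support of $\pi$, which contains every $X_k(\omega)$.

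**Step 1: comparison of histories.** Suppose that $\omega,\omega'$ differ in $d_i$ slots of step $k+i$. Contraction and telescoping give
$$e_m:=|X_{k+m}-X'_{k+m}|\le\frac{2B\eta}b\sum_{i>m}\gamma^{i-m-1}d_i,$$
$$\|\Phi_{k,m}-\Phi'_{k,m}\|\le\gamma^{m-1}\sum_{i<m}\Bigl(\frac{\eta L}bd_i+\eta Be_i\Bigr).$$
Substituting the first estimate into the second and using $\gamma\ge1/2$, we obtain
$$\|\Phi_{k,m}Q_j(X_{k+m})-\Phi'_{k,m}Q_j(X'_{k+m})\|\le C\gamma^m\frac\eta b\sum_{i\ge0}\gamma^{(i-m)_+}d_i.\tag{8}$$

**Step 2: the side information.** Partition $[n]$ into classes of size two, with at most one singleton. Give each slot $\alpha$ an independent Bernoulli mark $\xi_\alpha$ of mean
$$p=c_1\min\{1,\ n/M,\ \rho/M\},\qquad 0<c_1\le1.$$
Let $G$ be a large integer, chosen in Step 3. For a slot $\alpha$ of step $k$, define
$$R_\alpha=\sum_{\alpha'\ne\alpha}\mathbf 1\{\alpha'\text{ has the class of }\alpha\}\,\gamma^{m'}\Bigl(\xi_{\alpha'}+\frac\eta b\sum_{\alpha''}\xi_{\alpha''}\gamma^{(m''-m')_+}\Bigr).$$
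The slots $\alpha',\alpha''$ range over steps $k+m'$ and $k+m''$, with $0\le m',m''\le G$. Conditionally on the class of $\alpha$ and on $\xi_\alpha=1$,
$$\mathbb ER_\alpha\le\frac2n\sum_{m\ge0}b\gamma^m\Bigl(p+\frac\eta b+\eta p\Bigl(m+\frac1{\eta\mu}\Bigr)\Bigr)\le C\Bigl(c_1+\frac1n\Bigr).$$

Call a slot in the first $t$ steps *free* if $\xi_\alpha=1$, its class has size two, and $R_\alpha\le c_0$. For any fixed $c_0>0$, we can take $c_1$ small and $n_0$ large so that each such slot is free with probability at least $p/3$.

Let $Z_t$ record the marks, the classes and the indices of all non-free slots in the first $t+G$ steps. Freeness depends only on marks and classes. Given $Z_t$, the free indices are therefore independent and uniform within their pairs. Consequently,
$$H(Z_t\mid\xi)\le(t+G)b\log n-\tfrac13\,tbp\log2.\tag{9}$$

**Step 3: transversality.** Suppose that two compatible histories first differ at step $k\le t$, in a slot $\alpha$. This slot is free. Let $j$ be its index in $\omega$.

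Within steps $k,\ldots,k+G$, the histories differ only at marked slots. In (2), bound directly the occurrences of $j$ that belong to only one history, and use (8) for the common occurrences. This gives
$$\Bigl\|\frac b\eta\partial_{a_j}\Delta+Q_j(X_k)\Bigr\|\le CR_\alpha+Cb\Bigl(G+\frac1{\eta\mu}\Bigr)\gamma^G.$$
The last term accounts for all contributions from steps beyond $k+G$.

Choose $c_0$ so that the first term is at most $\sigma/4$, and choose $G$ so that the second is at most $\sigma/4$. Then $s_\rho(\partial_a\Delta)\ge\eta\sigma/(2b)$.

**Step 4: conclusion.** The expected number of compatible words with a given prefix of length $k-1$ is at most $(1+p)^{b(t-k+1)}$. Lemma 5 applies with $\beta=bp\le\rho\chi$, so $H(\omega_1^t\mid X,Z_t)=o(t)$ for almost every nearby dataset.

The marks are independent of $\omega$, so
$$H(\omega_1^t\mid X)\le H(Z_t\mid\xi)+H(\omega_1^t\mid X,Z_t).$$
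By (1) and (9), $\mathcal I\ge bp/5$. Proposition 4 with $\tau=\chi_L$ now yields
$$\dim\pi\ge\frac{bp}{10\eta L}=\frac{c_1\mu}{10L}\min\{M,n,\rho\}.\qquad∎$$

### A.5 Proof of Theorem 10

In this proof, minibatches are multisets. It suffices to consider $a$ in a bounded cube $\mathcal U$, on which all the maps preserve a common ball $\mathbb B$.

**Upper bound.** Suppose that $\Gamma(s)>h_*+2\varepsilon$ for some $\varepsilon>0$. Almost surely, for all large $k$, the word $\omega_1^k$ has probability at least $e^{-k(h_*+\varepsilon)}$ and satisfies $\varphi^s(\Phi_k)\le e^{-k(\Gamma(s)-\varepsilon)}$.

There are at most $e^{k(h_*+\varepsilon)}$ such words. Each maps $\mathbb B$ to an ellipsoid of $s$-dimensional Hausdorff content $O(\varphi^s(\Phi_k))$. These contents are summable over words and over $k$, so $\pi$ is carried by a set of zero $s$-dimensional Hausdorff measure. This proves the upper bound and, with $s=d$, the singularity claim.

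**Side information.** Set
$$G=\Bigl\lceil\frac{\log(4M^2)}{\eta\mu}\Bigr\rceil,\qquad p=\frac{(2G+1)b}n.$$
By the choice of the constant in $\delta$, we have $3bp\log n\le\delta$. If $p>1/2$, the remaining claims are vacuous, so assume that $p\le1/2$.

Expose slots according to (E1) only. Let $W_k$ be the multiset of exposed indices at step $k$, and put $W=(W_k)_{k\ge1}$. Each slot is exposed with probability at most $p$, and $p\ge1/n$. Hence
$$H(W_k)\le b\bigl(p\log(e/p)+p\log n\bigr)\le\delta.$$

We write $\mathbb P(\omega_1^k\mid W)$ for the conditional probability of the realised word, and similarly for other variables. We claim that, almost surely,
$$\limsup_{k\to\infty}\frac1k\log\mathbb P(\omega_1^k\mid W)\le-(h_*-\delta).\tag{10}$$
The tail $W'=(W_i)_{i>k+G}$ is independent of $\omega_1^k$, so
$$\mathbb P(\omega_1^k\mid W)\le\frac{\mathbb P(\omega_1^k)}{\mathbb P(W_1^{k+G}\mid W')}.$$
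The denominator is smaller than $k^{-2}\prod_{i\le k+G}\mathbb P(W_i)$ with probability at most $k^{-2}$, because the product is itself a probability mass function. The sequence $(W_i)_{i>G}$ is stationary and ergodic. The Borel–Cantelli lemma and the ergodic theorem therefore give (10).

**Transversality.** Suppose that $\omega,\omega'$ have the same $W$ and first differ at step $k+1$. Some unexposed index $j$ belongs to $\omega_{k+1}$ but not to $\omega'_{k+1}$. As in Appendix A.3, within the next $G$ steps it does not occur in $\omega$ and occurs at most once in $\omega'$.

Thus $\Delta=X_k-X'_k$ is affine in $a_j$, with linear part
$$\frac\eta b(I-\Psi+R),\qquad \|\Psi\|\le\gamma,\qquad \|R\|\le\frac{2b\gamma^G}{\eta\mu}\le\frac{\eta\mu}2.$$
Its smallest singular value is at least $\eta^2\mu/(2b)$.

Now $X-X'=\Phi_k\Delta$, and $|\Delta|\le\operatorname{diam}\mathbb B$. Changing variables from $a_j$ to $\Delta$ gives
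$$\operatorname{Leb}\{a\in\mathcal U:|X-X'|\le r\}\le C'\prod_{i=1}^d\min\Bigl\{1,\frac r{s_i(\Phi_k)}\Bigr\}\le\frac{C'r^s}{\varphi^s(\Phi_k)},\tag{11}$$
where $C'$ does not depend on $k$, $r$ or the pair.

**Lower bound.** Let $\pi_W$ be the conditional law of $X$ given $W$, and fix $s$ with $\Gamma(s)<h_*-\delta$. By (10), the conditional law of the history has no atoms almost surely. Integrate (11) over $\omega'$ drawn from this law, splitting according to the first disagreement. For almost every $\omega$ and every $r>0$,
$$\int_{\mathcal U}\pi_W(B(X,r))\,da\le C'r^s\sum_{k\ge0}\frac{\mathbb P(\omega_1^k\mid W)}{\varphi^s(\Phi_k)}=C(\omega)\,r^s.\tag{12}$$
The series converges by (10) and the definition of $\Gamma$.

For $s'<s$, it follows that
$$\sum_m2^{ms'}\pi_W(B(X,2^{-m}))<\infty$$
for almost every $(\omega,a)$. By Fubini's theorem, for almost every $a$ and almost every $W$, the measure $\pi_W$ has lower local dimension at least $s'$ almost everywhere. It therefore vanishes on all sets of Hausdorff dimension below $s'$. The same holds for $\pi=\mathbb E\pi_W$. Letting $s'$ and $s$ increase to $\mathcal D(h_*-\delta)$ proves the lower bound.

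**Absolute continuity.** If $\Gamma(d)<h_*-\delta$, take $s=d$ in (12). Fatou's lemma gives
$$\liminf_{r\to0}r^{-d}\pi_W(B(X,r))<\infty$$
for almost every $(\omega,a)$. A finite Borel measure on $\mathbb R^d$ whose lower derivative with respect to Lebesgue measure is finite at almost all of its own points is absolutely continuous (Mattila, 1995, Theorem 2.12). Hence, for almost every $a$, almost every $\pi_W$ is absolutely continuous, and so is $\pi$. ∎
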